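# The Complexity of Conditional MPE: Black-Box Lower Bounds Beyond PP

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem `BN-MPEe` asks whether some complete explanation in a Bayesian network has posterior probability above a threshold. It was classified as PP-complete by de Campos and Cozman in 2005. We show that the membership argument has a gap that no relativizing or algebrizing proof can close. The problem is complete for a class of comparisons between an optimum and a count. When nodes may be given by an oracle, there are networks with $O(m)$ nodes on which a PP-type machine needs time $\Omega(2^{m/2})$, and this is tight for these networks up to a polynomial factor. Relative to one oracle, the problem is outside PP, does not reduce to its complement, and is not hard for $\mathrm{P}^{\mathrm{NP}}$. For ordinary networks we recover PP-completeness under randomized reductions, and under deterministic reductions given a standard derandomization hypothesis.

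## 1 Introduction

This paper studies the cost of normalizing the probability of a most probable explanation (MPE). Deciding whether $\max_x P(x,e)>r$ in a Bayesian network is NP-complete. De Campos and Cozman [2005] singled out the conditional question $\max_x P(x|e)>r$, named it `BN-MPEe`, and stated in their Theorem 2 that it is PP-complete. Several of their other results have since been sharpened [de Campos, 2011; Mauá *et al.*, 2014]. This one has passed into the literature as stated [Kwisthout, 2011].

Their membership argument obtains $P(e)$ from one PP query and then checks an explanation. But a PP query returns one bit, while $P(e)$ has polynomially many. The argument therefore gives only membership in $\mathrm{P}^{\mathrm{PP}}$. One might expect a repair from the strong closure properties of PP [Beigel *et al.*, 1995; Fortnow and Reingold, 1996].

Our main contribution is that no repair of this kind exists. We identify the class for which `BN-MPEe` is complete and prove a tight exponential lower bound on its black-box simulation by PP. A second lower bound shows that, relative to an oracle, the problem is complete for no class closed under complement and for no class containing $\mathrm{P}^{\mathrm{NP}}$. Relative to that oracle it is thus complete for none of the classes in the table of de Campos and Cozman.

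These lower bounds concern networks with oracle nodes. We do not refute the statement for ordinary networks. Doing so would separate P from NP, and we show that the statement follows from a derandomization hypothesis. What we prove is that it is equivalent to an inclusion of complexity classes that does not algebrize.

Section 2 fixes the model and Section 3 defines the problems. Section 4 contains the results, which are summarized in Table 1. Section 5 concludes.

## 2 Bayesian Networks and Oracles

A Bayesian network consists of a directed acyclic graph on categorical variables $\mathbb X$ and a table of rational conditional probabilities for each variable given its parents. The joint probability is the product of the tables. We write $E=e$ for the evidence.

**Definition** Let $A:\{0,1\}^*\to\{0,1\}$ be an oracle. A *network with oracle nodes* may also contain binary nodes that have an ordered list of binary parents and no table. When its parents spell the string $u$, such a node equals $A(u)$ with probability one.

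An oracle node models a subnetwork that can be evaluated and copied but not inspected. A circuit with oracle gates becomes such a network when each gate is made a deterministic node. The all-zero oracle gives ordinary networks.

A *counting machine* is a nondeterministic machine with binary branching. Its *gap* is the number of accepting paths minus the number of rejecting paths, and it answers yes when the gap is positive. Polynomial-time counting machines define PP, and their gaps form the class GapP. This class is closed under subtraction, uniform exponential sums and uniform polynomial products, relative to any oracle [Fenner *et al.*, 1994].

Fix the input of a counting machine that runs in time $T$. Regard finitely many oracle answers as Boolean variables, and fix the others. Each sequence of nondeterministic choices contributes a decision tree of depth at most $T$. So the gap is an integer-valued polynomial of degree at most $T$ and absolute value at most $2^T$.

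We identify a Boolean vector with its set of ones. Reductions are polynomial-time many-one reductions unless stated otherwise.

## 3 Reasoning and Comparison

Each of the following problems takes a network, evidence $e$ and a rational $r$. A superscript $A$ means that oracle nodes for $A$ are allowed.

**Definition** `BN-Pr`: given also a category $q$ of an unobserved variable, is $P(q,e)>rP(e)$?

**Definition** `BN-MPE`: does some instantiation $x$ of $\mathbb X\setminus E$ have $P(x,e)>r$?

**Definition** `BN-MPEe`: does some instantiation $x$ of $\mathbb X\setminus E$ have $P(x,e)>rP(e)$?

The usual proofs show, for every $A$, that `BN-Pr`$^A$ is $\mathrm{PP}^A$-complete and `BN-MPE`$^A$ is $\mathrm{NP}^A$-complete. The third problem compares an optimization function in the sense of [Krentel, 1988] with a counting function.

**Definition** A language is in $\mathrm{OC}^A$ (*optimum versus count*) if it has the form $\{w: M(w)>G(w)\}$, where $G\in\mathrm{GapP}^A$ and
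$$M(w)=\max_{y\in\{0,1\}^{p}} f(w,y).$$
Here $p\ge1$ is polynomial in $|w|$, and $f$ is integer-valued and computable in polynomial time with oracle $A$.

This class contains $\mathrm{PP}^A$ and is closed under reductions, including those that use $A$.

**Lemma 1** *In this definition we may assume, for some $m$ polynomial in $|w|$, that $0\le f<2^m$ and that $G(w)$ is the number of $m$-bit strings accepted by an oracle circuit computable from $w$ in polynomial time.*

**Proof** Write $G=g_1-g_2$ with $g_1,g_2\in\#\mathrm P^A$. Choose a polynomial $q$ such that $|f|\le2^q$ and $g_2$ counts strings of length $q$. Add $2^q$ to both $f$ and $G$. The first becomes nonnegative, and the second becomes $g_1+(2^q-g_2)\in\#\mathrm P^A$. Now take $m$ large enough and pad the counted strings with zeros. □

## 4 Complexity results

| Question on `BN-MPEe` | *Ordinary networks* | *With oracle nodes* |
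|---|---|---|
| Exact complexity | OC-complete (1) | $\mathrm{OC}^A$-complete (1) |
| Randomized reduction to `BN-Pr` | Yes (2) | Yes (2) |
| Membership in PP | Yes under a hypothesis (2) | Fails for some oracle (3) |
| Reduction to its complement | Yes under the same hypothesis (2) | Fails for some oracle (4) |
| Hardness for $\mathrm P^{\mathrm{NP}}$ | Not settled here | Fails for some oracle (4) |

Table 1: Summary of results. The numbers refer to the list below.

The entries, and the earlier work closest to each, are as follows.

1. Theorem 2. PP-hardness is due to [de Campos and Cozman, 2005], and the second component of our network follows their construction.
2. Theorem 3. It applies the known technique of [Toda and Ogiwara, 1992; Tarui, 1993] and its derandomization by [Klivans and van Melkebeek, 2002].
3. Theorems 6, 8 and 11, with a matching upper bound in Theorem 7. The closest result is the oracle of [Beigel, 1994] for $\mathrm P^{\mathrm{NP}}\not\subseteq\mathrm{PP}$, based on the function ODD-MAX-BIT. It was extended in [Buhrman *et al.*, 2007; Thaler, 2016]. We borrow Beigel's plan of forcing a polynomial to grow along a chain of inputs. Theorem 7 is in the spirit of the matching construction for his function in [Klivans and Servedio, 2006].
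4. Theorems 10 and 11. They also show that item 3 cannot be obtained from Beigel's separation by a relativizing proof of $\mathrm P^{\mathrm{NP}}$-hardness.

**Theorem 2** *For every $A$,* `BN-MPEe`$^A$ *is $\mathrm{OC}^A$-complete. Hardness holds with binary variables, one observation, and at most two parents per ordinary node. In particular,* `BN-MPEe` *is in* PP *if and only if* $\mathrm{OC}=\mathrm{PP}$.

**Proof** For membership, let $D$ be the product of the denominators of all table entries, and write $r=u/v$ with $v>0$. The question is whether
$$\max_x vD\,P(x,e)>u\sum_x D\,P(x,e).$$
Each $D\,P(x,e)$ is an integer computable in polynomial time with $A$, so this has the required form.

For hardness, apply Lemma 1 and put $\delta=2^{-2m-1}$. The network has two disconnected components.

The first has uniform roots $Y_1,\dots,Y_p$ and deterministic nodes that compute the binary digits $T_0,\dots,T_{m-1}$ of $f(w,Y)$. Each $T_i$ has an additional child $U_i$ with
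$$P(U_i=1\mid T_i)=(1+\delta2^iT_i)/2 .$$
The best choice of each $U_i$ is 1. So the most probable instantiation of this component has probability $2^{-p-m}\Pi$, where $\Pi=\max_y\prod_i(1+\delta2^iT_i(y))$. For each $y$ the product lies between $1+\delta f$ and $\exp(\delta f)\le1+\delta f+\delta^2f^2$. As $\delta f^2<1/2$,
$$1+\delta M\le\Pi<1+\delta(M+1/2).$$

The second component has $2m+2$ uniform roots and deterministic nodes that compute a bit $E$. This bit is 1 when the first root is 0. It is also 1 when the roots spell $10^{m+1}z$ with $z$ accepted by the circuit for $G$. Otherwise it is 0. We observe $E=1$, so the posterior of this component is uniform on $1/\delta+G$ instantiations. Therefore
$$\max_xP(x|e)=\delta\,2^{-p-m}\,\frac{\Pi}{1+\delta G}.$$
If $M\le G$, the last fraction is below $1+\delta/2$. If $M\ge G+1$, it is at least $1+\delta/(1+\delta G)$, which exceeds $1+\delta/2$ because $\delta G<1$. Take $r=\delta2^{-p-m}(1+\delta/2)$. □

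Next we recover the published classification in a weaker form.

**Theorem 3** *(a) For every $A$, there is a randomized reduction from* `BN-MPEe`$^A$ *to* `BN-Pr`$^A$ *that never errs on no-instances and errs with probability at most $2^{-|w|}$ on a yes-instance $w$.*

*(b) Suppose some language in $\mathrm{DTIME}(2^{O(n)})$ needs* SAT*-oracle circuits of size $2^{\Omega(n)}$ for all large $n$. Then* `BN-MPEe` *is* PP*-complete.*

**Proof** (a) Use Theorem 2 and Lemma 1. For $1\le t\le2^m$ let $S_t=\{y:f(w,y)\ge t\}$, so that $M$ is the number of nonempty sets $S_t$. By [Valiant and Vazirani, 1986], one can sample in polynomial time a circuit $h$ that, for any given nonempty $S\subseteq\{0,1\}^p$, accepts exactly one member of $S$ with probability at least $1/(8p)$. We then say that $h$ isolates $S$.

Sample $8p(m+|w|)$ independent circuits $h_j$ and put
$$\widetilde M=\sum_{t=1}^{2^m}\Big(1-\prod_j\big(1-|S_t\cap h_j^{-1}(1)|\big)^2\Big).$$
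A summand is 0 if $S_t$ is empty. Otherwise it is at most 1, with equality if some $h_j$ isolates $S_t$. So $\widetilde M\le M$ always, and a union bound gives equality with probability at least $1-2^{-|w|}$. As a function of $w$ and the $h_j$, the difference $\widetilde M-G$ is in $\mathrm{GapP}^A$. Its positivity thus reduces to `BN-Pr`$^A$.

(b) Under this hypothesis one can list, in time $\mathrm{poly}(s)$, strings on which every SAT-oracle circuit of size $s$ has acceptance frequency within $1/s$ of its true acceptance probability [Klivans and van Melkebeek, 2002]. Whether the sampler's coins produce a circuit that isolates $S_t$ is decided by a SAT-oracle circuit of polynomial size. Take $s>8p$ larger than that size, and let the $h_j$ be the circuits produced from the listed strings. Every nonempty $S_t$ is then isolated, so $M=\widetilde M\in\mathrm{GapP}$. Hardness follows from Theorem 2. □

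**Remark** If the tables contain a bounded number of distinct values, then $P(x,e)$ lies in a polynomial list of products $v$. The problem is then a disjunction over $v$ of "$\max_xP(x,e)\ge v$ and $v>rP(e)$". This is in PP by closure under truth-table reductions [Fortnow and Reingold, 1996]. The hard instances of de Campos and Cozman are of this kind.

We turn to the lower bounds.

**Definition** For $m\ge2$ put $R=2^m$ and $L=R^4$. Let $a$ be a Boolean matrix with rows $1,\dots,R$ and $L$ columns, and let $b$ be a Boolean vector of length $L$. Let $\mathrm{top}(a)$ be the largest index of a nonzero row, or 0 if there is none. Define
$$F_m(a,b)=1\iff \mathrm{top}(a)>|b|.$$

Store $a$ and $b$ as answers of the oracle on strings of length $5m+1$. Then $\mathrm{top}(a)=\max_{t,i}\,t\,a_{t,i}$, while $|b|$ counts strings of length $4m$. The construction of Theorem 2, with $4m$ in place of $m$, gives an instance $\mathcal N_m$ of `BN-MPEe`$^A$ whose answer is $F_m(a,b)$. It has $O(m)$ binary nodes, of which two are oracle nodes, and its numbers have $O(m)$ bits. Its description does not depend on $A$.

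We need two facts about a polynomial $q$ on $\{0,1\}^N$. Both use its *symmetrization*: the average of $q$ over sets of size $k$ is a polynomial $\bar q(k)$ of no larger degree [Minsky and Papert, 1969]. The first fact is standard.

**Lemma 4** *Let $q$ have degree at most $d$, with $q(\emptyset)\le-\gamma<0$ and $0\le q(S)\le B$ for all nonempty $S$. Then $N\le d^2(2+B/\gamma)$.*

**Proof** We may increase $\gamma$ so that $q(\emptyset)=-\gamma$. Suppose a univariate polynomial has values in $[b_1,b_2]$ at $0,1,\dots,N$, and derivative at least $c>0$ somewhere in $[0,N]$. Then its degree is at least $\sqrt{cN/(c+b_2-b_1)}$ (Ehlich–Zeller and Rivlin–Cheney; see [Nisan and Szegedy, 1994]). Since $\bar q(1)-\bar q(0)\ge\gamma$, this applies to $\bar q$ with $c=\gamma$, $b_1=-\gamma$ and $b_2=B$. □

The second fact uses interpolation at the squares, as in [Špalek, 2008]. What matters here is the exponential decay of the coefficients.

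**Lemma 5** *Let $q$ have degree less than $n$, and let $N\ge n^2$. Then some $J$ with $1\le|J|\le n^2$ satisfies*
$$|q(J)|\ge\frac{\exp(|J|/(2n))}{2n}\,|q(\emptyset)|.$$

**Proof** The polynomial $j\mapsto\bar q(j^2)$ has degree below $2n$, so its $2n$-th difference vanishes:
$$\sum_{j=-n}^n(-1)^j\binom{2n}{n+j}\bar q(j^2)=0.$$
For $1\le j\le n$,
$$\binom{2n}{n+j}\Big/\binom{2n}{n}=\prod_{i=1}^j\Big(1-\frac j{n+i}\Big)\le \exp\Big(-\frac{j^2}{2n}\Big).$$
Hence $|q(\emptyset)|\le2\sum_{j=1}^n\exp(-j^2/(2n))\,|\bar q(j^2)|$. Choose $j$ giving the largest summand, and then $J$ of size $j^2$ with $|q(J)|\ge|\bar q(j^2)|$. □

**Theorem 6** *Let $Q(a,b)$ be a polynomial of degree less than $n$, where $n\le R$. Suppose $Q\ge1$ wherever $F_m=0$, and $Q\le0$ wherever $F_m=1$. Then $Q\ge\exp(R/(2n))$ at some Boolean input.*

**Proof** We alternately raise the optimum above the count and the count back up to the optimum. Let $z=(a,b)$ have $F_m(z)=0$ and $s=|b|<R$.

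Row $s+1$ of $a$ is zero, and adding any nonempty subset $S$ of that row makes $F_m=1$. Apply Lemma 4 to $S\mapsto-Q(z\cup S)$. It gives a nonempty $S$ with
$$|Q(z\cup S)|\ge(L/n^2-2)\,Q(z)\ge2n\,Q(z),$$
because $L/n^2-2\ge R^2-2\ge2R$.

The vector $b$ has $L-s\ge n^2$ zeros. Apply Lemma 5 to $J\mapsto Q(z\cup S\cup J)$ on those positions, and put $z'=z\cup S\cup J$. Its top row is $s+1$ and its count is $s+|J|\ge s+1$. So $F_m(z')=0$, the value $Q(z')$ is positive, and
$$Q(z')\ge\exp(|J|/(2n))\,Q(z).$$

Start at the zero input, where $Q\ge1$, and repeat until $|b|\ge R$. The sizes $|J|$ add up to the final value of $|b|$, which proves the claim. □

The exponent that this gives for counting machines is the right one for comparisons in general.

**Theorem 7** *A language in $\mathrm{OC}^A$ defined with $0\le f\le2^m$, where $m$ is polynomial in $|w|$, is decided by a counting machine with oracle $A$ in time $2^{m/2}\,\mathrm{poly}(|w|)$.*

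**Proof** The Laguerre polynomial $\Lambda_N(x)=\sum_k\binom Nk(-x)^k/k!$ satisfies $|\Lambda_N(x)|\le\exp(x/2)$ for $x\ge0$ [Szegő, 1975, (7.21.3)]. Its expansion shows that $\Lambda_N(-x)\ge1+Nx$ for $x\ge0$. Put $n=\lceil2^{m/2}\rceil$, and for integers $t,g$ let
$$\psi(t,g)=2^{\lfloor t/n\rfloor}\,\Lambda_{3n}\big((g-t)/n\big).$$
If $t\le g$, then $|\psi|\le2^{t/n}\exp((g-t)/(2n))\le2^{g/n}$. If $t>g$, then $\psi\ge4\cdot2^{t/n-1}\ge2\cdot2^{g/n}$. With $\ell=p+m+1$, define
$$H=\sum_y\big(2f(w,y)-2G-1\big)\,\psi\big(f(w,y),G\big)^{2\ell}.$$

If $M\le G$, no term is positive. If $M>G$, some term is at least $4^\ell2^{2\ell G/n}$. In this case $G<2^m$, so the negative terms total at most $2^{p+m+1}2^{2\ell G/n}$ in absolute value. Thus $H>0$ exactly when $M>G$.

Multiplying $\psi$ by a positive constant preserves the sign of $H$, and
$$(3n)!\,n^{3n}\,\psi(t,g)=\sum_{I\subseteq\{1,\dots,3n\}}2^{\lfloor t/n\rfloor}(t-g)^{|I|}\prod_{i=|I|+1}^{3n}(ni).$$
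For $t=f(w,y)$ and $g=G(w)$, each summand is a product of $O(n)$ gaps of polynomial-time machines. A counting machine forms sums by branching and products by running machines in sequence. So the rescaled $H$ is the gap of a machine running in time $n\cdot\mathrm{poly}(|w|)$. □

We can now measure what it costs to solve conditional MPE by the standard inferences.

**Theorem 8** *(a) A counting machine that answers $\mathcal N_m$ correctly for every oracle needs time $\Omega(2^{m/2})$, and time $2^{m/2}\mathrm{poly}(m)$ suffices.*

*(b) Suppose an oracle algorithm answers $\mathcal N_m$ for every $A$ with error at most $1/3$. If it uses time $T$, at most $\rho$ random bits, and at most $k\ge1$ adaptive calls to* `BN-Pr`$^A$ *and* `BN-MPE`$^A$*, then*
$$k+\rho\ge m/2-O(\log T).$$
*A deterministic polynomial-time algorithm can answer with $m+2$ calls.*

**Proof** (a) Let the machine run in time $T<R$. Theorem 6, applied to one minus its gap with $n=T+1$, gives $2^{T+1}\ge\exp(R/(2T+2))$. Hence $T=\Omega(\sqrt R)$. The upper bound is Theorem 7, whose machine does not depend on $A$.

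(b) We use rational approximation as in [Beigel *et al.*, 1995]. We may assume $k,\rho\le T$. Clock the algorithm and pad it to make exactly $k$ calls, whatever answers it receives.

For a coin string $c$ and a sequence $\sigma$ of fewer than $k$ answers, a counting machine can simulate the algorithm and decide its next call. Let $H_{c,\sigma}$ be twice that machine's gap minus one. Its sign gives the answer to the call. It has degree at most $\tau$, and $1\le|H_{c,\sigma}|\le2^\tau$, for some $\tau=\mathrm{poly}(T)$.

Put $\pi(u)=\prod_{i=0}^\tau(2^i+u)^{2k}$ and $\beta(u)=\pi(u)+\pi(-u)$. For $1\le u\le2^\tau$, every ratio $|2^i-u|/(2^i+u)$ is at most 1, and one is at most $1/3$. So $0\le\pi(-u)\le9^{-k}\pi(u)$.

Now answer each call at random, saying yes with probability $\pi(H_{c,\sigma})/\beta(H_{c,\sigma})$. The total error is at most $1/3+k9^{-k}<1/2$. Let $\alpha$ be the resulting acceptance probability, and put
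$$Q=2^\rho(1-2\alpha)\prod_{c,\sigma}\beta(H_{c,\sigma}).$$
For fixed coins and answers, the output is a decision tree of depth $\mathrm{poly}(T)$ in $(a,b)$. The denominators along any run are distinct factors of the displayed product. So $Q$ is an integer-valued polynomial, positive where $F_m=0$ and negative where $F_m=1$.

Both its degree and $\log\max|Q|$ are at most $2^{k+\rho}\mathrm{poly}(T)$. Either the degree is at least $R$, or Theorem 6 applies. In both cases $4^{k+\rho}\mathrm{poly}(T)\ge2^m$.

For the upper bound, find $\mathrm{top}(a)$ by binary search with $m+1$ calls to `BN-MPE`$^A$. One call to `BN-Pr`$^A$ then compares it with $|b|$. □

Theorem 8 might suggest that the problem is complete for a familiar class above PP. To exclude this relative to an oracle, we need a lower bound against comparisons themselves.

**Definition** For $d\ge1$ and $W\ge2$, a *$(d,W)$-comparison* is a pair of integer-valued functions $M,G$ on a Boolean cube, both bounded by $W$ in absolute value. Here $G$ is a polynomial of degree at most $d$, and $M$ is a maximum of decision trees of depth at most $d$. The comparison accepts $X$ when its *margin* $M(X)-G(X)$ is positive.

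For each $X$, let $C(X)$ be the set of variables read by a tree that attains the maximum. Then $|C(X)|\le d$, and $M(X')\ge M(X)$ whenever $X'$ agrees with $X$ on $C(X)$.

**Lemma 9** *Let $\mathcal S$ and $\mathcal J$ be disjoint sets of at least $72d^4\log_2W$ variables each. Suppose a $(d,W)$-comparison on $\mathcal S\cup\mathcal J$ rejects exactly the nonempty subsets of $\mathcal S$, and let $\gamma$ be its margin at $\emptyset$. Then some $X$ with $1\le|X\cap\mathcal J|\le12d^3$ has margin greater than $2\gamma$.*

**Proof** Call $X$ *good* if $1\le|X\cap\mathcal J|\le12d^3$. Suppose, for a contradiction, that every good $X$ satisfies
$$M(X)-2\gamma\le G(X)<M(X).\tag{1}$$
Subtract $M(\emptyset)$ from both functions. Now $M(\emptyset)=0$, $G(\emptyset)=-\gamma\le-1$ and $M\le2W$. Also $M\ge0$ on sets that avoid $C(\emptyset)$. For $Z\supseteq C(\emptyset)$, let $V(Z)$ be the maximum of $M$ over good sets that avoid $Z$.

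*Claim: if $V=V(Z)>8\gamma$, then adding at most $36d^4$ variables to $Z$ lowers this maximum to at most $V/2$.*

Suppose not, and put $u=6d^2(2d+1)$. We choose good sets $X_1,\dots,X_u$ in turn, with $M(X_i)>V/2$ and with $X_i$ avoiding $Z\cup C_1\cup\dots\cup C_{i-1}$. Here $C_i$ consists of $C(X_i)$ and one element of $X_i\cap\mathcal J$. These choices are possible because $u(d+1)\le36d^4$.

The sets $D_i=X_i\cap C_i$ are pairwise disjoint, and each meets $\mathcal J$. Each $C_i$ therefore meets at most $d$ sets $D_j$ with $j\ne i$. Join $i$ to those $j$. The resulting graph has average degree at most $2d$, so by Turán's theorem it has an independent set $I$ of size $6d^2$.

For $K\subseteq I$, let $D_K=\bigcup_{i\in K}D_i$. If $K$ is nonempty, then $D_K$ meets $\mathcal J$ and has at most $6d^2(d+1)\le12d^3$ elements, so it is good. It avoids $Z$, and it agrees with $X_i$ on $C_i$ for each $i\in K$. Hence $V/2<M(D_K)\le V$, and (1) gives $V/4<G(D_K)<V$.

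The function $q(K)=G(D_K)-V/4$ is a polynomial of degree at most $d$ in the indicator of $K$. It is below $-V/4$ at $\emptyset$ and lies in $[0,3V/4]$ elsewhere. Lemma 4 gives $6d^2\le5d^2$. This contradiction proves the claim.

Start from $Z=C(\emptyset)$. At most $\log_2W$ applications of the claim give $V(Z)\le8\gamma$ with $|Z|\le37d^4\log_2W$. Throughout, at least $35d^4$ variables of each of $\mathcal S$ and $\mathcal J$ remain outside $Z$. By (1), $|G|\le8\gamma$ on all good sets that avoid $Z$.

Fix a nonempty $S\subseteq\mathcal S\setminus Z$. Apply Lemma 5 with $n=d+1$ to $J\mapsto G(S\cup J)$ on $\mathcal J\setminus Z$. The set $S\cup J$ that it provides is good, so
$$|G(S)|\le2(d+1)\cdot8\gamma\le32d\gamma.$$
Since $S$ is rejected, we also have $G(S)\ge M(S)\ge0$. Lemma 4, applied to $G$ on $\mathcal S\setminus Z$, now gives $35d^4\le d^2(2+32d)$, which is false. □

**Theorem 10** *Suppose a $(d,W)$-comparison accepts exactly the inputs with $F_m(a,b)=0$, or exactly those with $\mathrm{top}(a)$ even. Then $12d^3\log_2(2W)\ge R$.*

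**Proof** Suppose otherwise. Then $72d^4\log_2W<6dR\le R^2\le L-R$, so the sets used below are large enough for Lemma 9. In both cases the zero input is accepted, with margin at least 1.

In the first case, take an accepted input with $s=|b|<R$. Let $\mathcal S$ be row $s+1$, let $\mathcal J$ be the zeros of $b$, and fix all other variables. Lemma 9 gives an accepted input with more than twice the margin, whose count is larger by at most $12d^3$. Starting from zero, this can be repeated at least $R/(12d^3)$ times.

In the second case, take an accepted input with $t=\mathrm{top}(a)\le R-2$. Let $\mathcal S$ and $\mathcal J$ be rows $t+1$ and $t+2$. Lemma 9 doubles the margin and raises the top row to $t+2$. This can be repeated $R/2$ times.

Either way, the margin reaches $2^{R/(12d^3)}>2W$, which is impossible. □

For the final statement, let $\widetilde A$ consist of the multilinear extensions of $A$ at each input length, over all finite fields. If an inclusion $\mathcal C\subseteq\mathcal D$ *algebrizes* in the sense of [Aaronson and Wigderson, 2009], then in particular $\mathcal C^A\subseteq\mathcal D^{\widetilde A}$ for every $A$. This notion covers relativizing proofs and the standard uses of arithmetization.

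**Theorem 11** *There is an oracle $A$ such that* `BN-MPEe`$^A$

1. *does not reduce to its complement;*
2. *is not hard for $\mathrm P^{\mathrm{NP}^A}$;*
3. *is not in $\mathrm{PP}^{\widetilde A}$, and hence not in $\mathrm{PP}^A$.*

*Items 1 and 2 hold even for reductions that use $A$.*

**Proof** We use three unary languages. Let $\mathcal U_1$ contain $1^m$ when $F_m(a,b)=0$, and let $\mathcal U_2$ contain $1^m$ when $\mathrm{top}(a)$ is even. The complement of $\mathcal U_1$ is in $\mathrm{OC}^A$, and $\mathcal U_2$ is in $\mathrm P^{\mathrm{NP}^A}$ by binary search.

On input $1^m$, any clocked machines for $f$ and $G$ give a $(T,2^T)$-comparison with $T=\mathrm{poly}(m)$. By Theorem 10, for large $m$ they err on $\mathcal U_1$ for some setting of the oracle at length $5m+1$. This holds however the other lengths are set, and the same is true of $\mathcal U_2$.

For the third language, let $N=(R+1)L$ be the number of variables of $F_m$. Replace its $i$-th variable by $x_{i,v_i}\oplus w_i$, where $x_{i,0},x_{i,1},v_i,w_i$ are four oracle bits at length $5m+3$. Call the result $F'_m$, and let $\mathcal U_3$ contain $1^m$ when $F'_m=1$. Then $\mathcal U_3\in\mathrm{OC}^A$.

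View $F'_m$ as a sign matrix with rows $x$ and columns $(v,w)$. Its discrepancy is the minimum, over distributions on the entries, of the largest absolute signed mass of a rectangle. For $1\le d\le N$, [Sherstov, 2011, Theorem 1.5] bounds it by
$$\max\{(2N/W_d)^{1/2},\ 2^{-d/2}\}.$$
Here $W_d$ is the least sum of absolute coefficients of an integer polynomial of degree below $d$, in the parity basis, that represents $F_m$ by its sign. Theorem 6 gives $W_d\ge\exp(R/(2d))$ for $d\le R$. Taking $d=\lceil\sqrt R\rceil$, the discrepancy is $2^{-\Omega(\sqrt R)}$.

Suppose a counting machine with oracle $\widetilde A$ computes $F'_m$ in time $T=\mathrm{poly}(m)$ for all settings of these bits, the rest of $A$ being fixed. We follow the transfer argument of [Aaronson and Wigderson, 2009]. Give $x$ to one player and $(v,w)$ to another. Multilinear extension is linear, so the players can answer each query by exchanging their two shares of its value.

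With shared coins they thus compute $F'_m$ using $\mathrm{poly}(T)$ bits of communication, with success probability at least $1/2+2^{-\mathrm{poly}(T)}$. For any input distribution, some choice of coins keeps this advantage and partitions the matrix into $2^{\mathrm{poly}(T)}$ rectangles. The discrepancy is then at least $2^{-\mathrm{poly}(T)}$, which is false for large $m$. So the machine errs on some setting.

Now enumerate the requirements that each clocked pair $(f,G)$ fails on $\mathcal U_1$, that each such pair fails on $\mathcal U_2$, and that each clocked counting machine with oracle $\widetilde A$ fails on $\mathcal U_3$. To meet a requirement, choose a large $m$ such that $5m+1$ exceeds all lengths fixed so far. Set the relevant bits to cause an error on $1^m$, treating all other unfixed bits as zero. Then fix all lengths up to the larger of $5m+3$ and the running time.

The resulting oracle has $\mathcal U_1,\mathcal U_2\notin\mathrm{OC}^A$ and $\mathcal U_3\notin\mathrm{PP}^{\widetilde A}$. The three items follow from Theorem 2 and the closure of $\mathrm{OC}^A$ under reductions. □

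## 5 Conclusion

Conditional MPE is complete for the comparison of an optimum with a count. Its PP-completeness holds under randomized reductions, and under deterministic ones given a derandomization hypothesis. An unconditional proof would establish $\mathrm{OC}\subseteq\mathrm{PP}$, an inclusion that neither relativizes nor algebrizes. On the oracle networks $\mathcal N_m$, a deterministic polynomial-time algorithm needs $\Theta(m)$ threshold calls to ordinary inference, so binary search is optimal up to a constant factor.

The hardness side is limited too. No relativizing many-one reduction raises it from PP to $\mathrm P^{\mathrm{PP}}$ or $\mathrm{NP}^{\mathrm{PP}}$, or even shows hardness for $\mathrm P^{\mathrm{NP}}$.

Two questions remain. The number of calls needed for $\mathcal N_m$ lies between $m/2-O(\log m)$ and $m+2$, and we do not know the leading constant. We also do not know whether $\mathrm{OC}=\mathrm{PP}$ would imply $\mathrm P^{\mathrm{NP}}\subseteq\mathrm{PP}$.

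## References

[Aaronson and Wigderson, 2009] S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory*, 1(1), 2009.

[Beigel, 1994] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

[Beigel *et al.*, 1995] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50(2):191–202, 1995.

[Buhrman *et al.*, 2007] H. Buhrman, N. Vereshchagin, and R. de Wolf. On computation and communication with small bias. In *IEEE Conf. on Computational Complexity*, pp. 24–32, 2007.

[de Campos, 2011] C. P. de Campos. New complexity results for MAP in Bayesian networks. In *Int. Joint Conf. on Artificial Intelligence*, pp. 2100–2106, 2011.

[de Campos and Cozman, 2005] C. P. de Campos and F. G. Cozman. The inferential complexity of Bayesian and credal networks. In *Int. Joint Conf. on Artificial Intelligence*, pp. 1313–1318, 2005.

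[Fenner *et al.*, 1994] S. Fenner, L. Fortnow, and S. Kurtz. Gap-definable counting classes. *Journal of Computer and System Sciences*, 48(1):116–148, 1994.

[Fortnow and Reingold, 1996] L. Fortnow and N. Reingold. PP is closed under truth-table reductions. *Information and Computation*, 124(1):1–6, 1996.

[Klivans and Servedio, 2006] A. Klivans and R. Servedio. Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, 7:587–602, 2006.

[Klivans and van Melkebeek, 2002] A. Klivans and D. van Melkebeek. Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. *SIAM Journal on Computing*, 31(5):1501–1526, 2002.

[Krentel, 1988] M. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36(3):490–509, 1988.

[Kwisthout, 2011] J. Kwisthout. Most probable explanations in Bayesian networks: Complexity and tractability. *Int. Journal of Approximate Reasoning*, 52(9):1452–1469, 2011.

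[Mauá *et al.*, 2014] D. D. Mauá, C. P. de Campos, A. Benavoli, and A. Antonucci. Probabilistic inference in credal networks: New complexity results. *Journal of Artificial Intelligence Research*, 50:603–637, 2014.

[Minsky and Papert, 1969] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[Nisan and Szegedy, 1994] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

[Sherstov, 2011] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40(6):1969–2000, 2011. Numbering as in arXiv:0906.4291.

[Špalek, 2008] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[Szegő, 1975] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[Tarui, 1993] J. Tarui. Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy. *Theoretical Computer Science*, 113(1):167–183, 1993.

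[Thaler, 2016] J. Thaler. Lower bounds for the approximate degree of block-composed functions. In *Int. Colloquium on Automata, Languages, and Programming*, 2016.

[Toda and Ogiwara, 1992] S. Toda and M. Ogiwara. Counting classes are at least as hard as the polynomial-time hierarchy. *SIAM Journal on Computing*, 21(2):316–328, 1992.

[Valiant and Vazirani, 1986] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.
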